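# Planar water network design with a fixed pipe catalogue: Optimal cost up to a mean pressure tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-cost design of a gravity-fed water network selects a catalogue diameter for each pipe, subject to the Hazen-Williams equations and pressure bounds. We give a randomized approximation scheme for this problem on planar networks. For every fixed catalogue and every fixed $\varepsilon>0$, it finds a design that costs no more than the optimum. The exact hydraulic state of this design violates the pressure bounds by at most $\varepsilon$ times the head range, on average over the demand. The running time is quasi-polynomial when the numerical data are polynomially bounded. The network may have any number of loops and reservoirs, provided that no reservoir is being filled in some optimal design. The main tool is a separator theorem: every weighted planar network has two slightly overlapping sides whose interaction is approximately described by polylogarithmically many numbers. We also show that the problem is NP-hard at a fixed tolerance if planarity is dropped, or if the mean violation is replaced by the maximum in planar networks with many reservoirs.

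*Keywords:* Urban water network design; Hazen-Williams equation; Approximation scheme; Planar separators.

## 1. Introduction and background

Choosing pipe diameters is a basic optimization problem of water supply. The layout and the demands are given, and the cheapest pipes that maintain acceptable pressures must be selected from a catalogue. Frictional loss is nonlinear in the flow, and in a looped network a change to one pipe redistributes the flow in the others. The problem is NP-hard (Yates et al., 1984). Heuristics go back at least to Alperovits & Shamir (1977) and are surveyed by Mala-Jetmarova et al. (2018).

Bragalli et al. (2012) study the problem as a mixed-integer nonlinear program and report that piecewise linear approximations become intractable at useful tolerances. Raghunathan (2013) and Tasseff et al. (2020) use the convexity of the hydraulic problem to obtain exact methods, which rely on branch-and-bound. Choudhary et al. (2025) prove that piecewise linear approximations give near-optimal solutions for produced water networks, where relief valves and pumps absorb the approximation error. The urban design problem has no such devices, and for it they propose a diving heuristic without a guarantee on cost. Their work raises the question studied here. Does the urban problem have an approximation that is both accurate and provably tractable?

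Known approximation schemes for problems of this kind require a network that is close to a tree. Bienstock & Muñoz (2018) give linear programming approximations, with a feasibility tolerance, for polynomial network problems of bounded treewidth. For one source, one sink and a linear loss law, Chan et al. (2019) give a scheme on series-parallel graphs, and a constant factor on general graphs with unit costs and resistances. Klimm et al. (2026) study the two-terminal problem for nonlinear laws. Urban networks, however, follow street plans. They are planar or nearly so, and a planar network with $n$ nodes can have treewidth of order $\sqrt n$.

This paper makes three contributions.

- We give a randomized quasi-polynomial scheme for planar networks with a fixed catalogue and polynomially bounded data (Theorem 2.1). If some optimal design fills no reservoir, the cost found is at most the optimum. The demand-weighted pressure violation is at most $\varepsilon$ times the head range. To our knowledge, this is the first such scheme for a class of water networks of unbounded treewidth.
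- We prove a separator theorem for planar networks that holds for arbitrary positive conductances (Theorem 3.1).
- We show that the design problem is NP-hard at a fixed tolerance on general graphs. The same holds on planar graphs with many reservoirs if the tolerance is imposed at every junction (Proposition 5.1).

The separator theorem can be compared with the embeddings of planar metrics into graphs of small treewidth by Cohen-Addad et al. (2023), improved by Chang et al. (2024) and Le (2026). From the first of these papers we take the idea of producing many balanced separators, refining the clusters that each one uses, and selecting one at random. Those embeddings preserve distances. Pressures are not monotone in the diameters, so we must approximately preserve both flows and heads. We also use the layering of Baker (1994), flow-metric duality in the manner of Leighton & Rao (1999), and a hierarchy in the spirit of Räcke (2002). Local solutions are joined by a partition of unity, as in Melenk & Babuška (1996).

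Section 2 states the problem and the main result. Section 3 proves the separator theorem, and Section 4 presents and analyzes the scheme. Section 5 gives the hardness results, and Section 6 concludes.

## 2. Problem formulation for urban water network design

### 2.1. Problem setting

The network is a simple connected graph $G=(V,E)$ with $n\ge3$ nodes. Each node is a reservoir or a junction, and there is at least one reservoir. Each pipe $e$ is oriented arbitrarily from $x_e$ to $y_e$ and has a finite list $O_e$ of options. A *design* selects one option per pipe. Table 1 collects the notation.

Table 1: *Parameters and variables*

| Symbol | Meaning |
|---|---|
| $d_x\ge0$, $Q>0$ | Demand at junction $x$, and total demand |
| $[\underline h_x,\overline h_x]$ | Permitted heads at $x$, a single value at a reservoir |
| $H>0$ | Length of an interval containing all permitted heads |
| $(c_e,K_e,\overline q_e)\in O_e$ | Cost, conductance $K_e>0$ and flow limit of an option |
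| $k_e$ | Smallest conductance in $O_e$ |
| $\rho\ge1$ | Bound such that $K_e\le\rho k_e$ for every option |
| $\kappa\ge1$ | Bound such that $1/\kappa\le k_eH^{1/\alpha}/Q\le\kappa$ for every pipe |
| $\alpha\ge1$, $p=1+1/\alpha$, $p'=\alpha+1$ | Fixed loss exponent, and a conjugate pair of exponents |
| $h(x)$, $q_e$ | Head at a node, and flow in a pipe |

The Hazen-Williams equation has $\alpha=1.852$. With one roughness value and a common catalogue, $\rho\approx(D_{\max}/D_{\min})^{2.63}$, where $D_{\max}$ and $D_{\min}$ are the extreme diameters. Thus a fixed catalogue makes $\rho$ a constant, whatever the pipe lengths.

### 2.2. Mathematical formulation

Write $\nabla h_e=h(x_e)-h(y_e)$ and $\psi(s)=s|s|^{\alpha-1}$. Let $\operatorname{div}q(x)$ be the net outflow at $x$. The problem is to minimize $\sum_ec_e$ over all designs, subject to

$$\operatorname{div}q(x)=-d_x\ \text{ at every junction},\qquad \nabla h_e=\psi(q_e/K_e)\ \text{ on every pipe},\tag{1}$$

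$$\underline h_x\le h(x)\le\overline h_x\ \text{ at every node},\qquad |q_e|\le\overline q_e\ \text{ on every pipe}.\tag{2}$$

We denote the optimal cost by $\mathrm{OPT}$. For any design, equations (1) and the reservoir heads determine a unique *state* $(h,q)$ (Raghunathan, 2013). Let $\operatorname{viol}(x)$ be the distance from $h(x)$ to $[\underline h_x,\overline h_x]$.

A reservoir is *filled* if it has positive net inflow. By the maximum principle, this cannot happen when all reservoirs have the same head, and in particular when there is only one.

For vectors indexed by pipes we use the norms

$$\|g\|=\Big(\sum_ek_e|g_e|^p\Big)^{1/p},\qquad\|q\|_*=\Big(\sum_ek_e^{-\alpha}|q_e|^{p'}\Big)^{1/p'}.$$

Hölder's inequality gives $|\langle q,g\rangle|\le\|q\|_*\|g\|$. For a junction $x$, put

$$F_x=H^{1/\alpha}\min\{\|\nabla v\|^p:\ v(x)=1,\ v=0\text{ at the reservoirs}\}.$$

This is the flow that the smallest pipes deliver to $x$ alone under a head difference $H$.

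### 2.3. Main result

Constants below depend only on $\alpha$, and $\tilde O(1)$ denotes a quantity bounded by a constant times a fixed power of $\log n$. We count operations on real numbers.

**Theorem 2.1.** *There is a randomized algorithm that takes a planar instance and $\varepsilon\in(0,1/2)$, and either returns a design or reports failure. Its expected running time is*

$$(n\kappa)^{(\rho\log n/\varepsilon)^{O(1)}}$$

*times a polynomial in the input size. The state of every returned design satisfies*

(a) $\sum_xd_x\operatorname{viol}(x)\le\varepsilon HQ$;

(b) $\operatorname{viol}(x)\le\varepsilon H\,(Q/F_x)^{1/p}$ *at every junction* $x$;

(c) $\sum_eK_e^{-\alpha}(|q_e|-\overline q_e)_+^{\alpha+1}\le\varepsilon HQ$.

*If some optimal design fills no reservoir, then with probability at least $4/5$ the algorithm returns a design of cost at most $\mathrm{OPT}$.*

Applying (a) with $\varepsilon^2$ shows that all but an $\varepsilon$ fraction of the water is delivered within $\varepsilon H$ of the permitted heads. Statement (c) measures excess flow in units of dissipated power. Statement (b) gives exact feasibility under a pressure margin, an assumption of the kind used by Choudhary et al. (2025, Proposition 3.2).

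**Corollary 2.2.** *Consider a planar instance without flow limits, and let $\Lambda=\max\{1,\max_xQ/F_x\}$. Tighten both bounds at every junction by $\varepsilon H$. Suppose the tightened instance has an optimal design, of cost $\mathrm{OPT}_\varepsilon$, that fills no reservoir. Then a design of cost at most $\mathrm{OPT}_\varepsilon$ that is exactly feasible for the original instance can be found with probability at least $4/5$. The running time is that of Theorem 2.1 with $\varepsilon/\Lambda$ in place of $\varepsilon$.*

*Proof.* Apply Theorem 2.1(b) to the tightened instance, with the same $H$ and tolerance $\varepsilon/\Lambda$. □

## 3. Soft separators for planar networks and their analysis

### 3.1. Splits

A balanced cut of a grid crosses about $\sqrt n$ pipes, which is too many flows to enumerate. We therefore let the two sides overlap and pass gradually from one to the other.

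A *part* $A$ is a set of pipes, and $V_A$ is the set of their ends. A *split* of $A$ consists of the following.

1. A set $Y\subseteq V_A$ of *portals*.
2. A number $\theta(e,x)\in[0,1]$ for each pipe $e\in A$ and each end $x$ of $e$. If $x\notin Y$, this number does not depend on $e$, and we write $\theta(x)$. If $e$ has an end in $Y$, its two numbers agree.
3. A partition into *bundles* of the pipes on which $\nabla\theta_e=\theta(e,x_e)-\theta(e,y_e)$ is nonzero.

The *side* $A_1$ consists of the pipes on which $\theta$ is not identically $0$. The side $A_0$ consists of those on which it is not identically $1$. Their intersection is the *collar*. For $u:V_A\to\mathbb R$, define

$$\Phi_A(u)=\sum_{\text{bundles }B}\ \min_{z\in\mathbb R}\ \sum_{e\in B}k_e|\nabla\theta_e|^p\,|u(x_e)-z|^p .$$

This is the error incurred when $u$ is summarized by one number per bundle.

### 3.2. Analytical results

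In this subsection, norms are taken over the pipes of the graph under discussion.

**Theorem 3.1.** *There is $L=\tilde O(1)$, $L\ge1$, with the following property. Let $0<\beta\le1/100$ and $t=\lceil L\beta^{-2}\rceil$. Let $A$ be a planar part with $m$ nodes, $t<m\le n$, and arbitrary weights $k_e>0$. In expected polynomial time one can sample a split of $A$ such that*

(i) *there are at most $t$ portals and $t$ bundles, and each side has at most $0.9m$ nodes;*

(ii) *each pipe lies in the collar with probability at most $\beta$;*

(iii) *$\Phi_A(u)\le L\|\nabla u\|^p$ for every outcome and every $u$;*

(iv) *$\mathbb E\,\Phi_A(u)\le\beta L\|\nabla u\|^p$ for every fixed $u$.*

It is essential that $L$ does not depend on $\beta$. The proof uses two lemmas, which are proved in the appendices and do not need planarity.

**Lemma 1.** *For a graph with weights $k_e>0$ and $m$ nodes, $2\le m\le n$, one can find in expected polynomial time a function $f$ from the nodes to $[0,1]$ with two properties. It takes each of the values $0$ and $1$ at $\Omega(m/\log n)$ nodes. For every $u$ there is $z\in\mathbb R$ with*

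$$\sum_ek_e|\nabla f_e|^p|u(x_e)-z|^p\le O(\log^2n)\,\|\nabla u\|^p .$$

**Lemma 2.** *Consider a random binary tree of sets of depth at most $D$, whose root has at most $3n$ elements. Each non-leaf set is the union of its children, and the two subtrees are generated independently once the children are chosen. Suppose each element of a set passes to both children with conditional probability at most $1/(4D)$. Then, with probability at least $9/10$, every element lies in $O(D\log n)$ sets of the tree.*

*Proof of Theorem 3.1.*

**Zones.** We first build a binary tree of node sets, called *zones*, with root $V_A$. Singletons are leaves. For any other zone $P$, let $f_P$ be given by Lemma 1 on the subgraph of $A$ induced by $P$. Choose $\tau$ uniformly in $[0,1-\eta]$, and give $P$ the children

$$\{x\in P:f_P(x)<\tau+\eta\},\qquad\{x\in P:f_P(x)>\tau\}.$$

Each child omits an $\Omega(1/\log n)$ fraction of $P$, so the depth is at most some $D=O(\log^2n)$. Take $\eta=1/(8D)$. A node passes to both children with probability at most $2\eta$. By Lemma 2, we may resample until every node lies in at most $Z=\tilde O(1)$ zones. The zones are fixed from now on.

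**Lengths.** The construction runs in $M=\lceil8Z/\beta\rceil$ rounds. It maintains a set of *open* non-singleton zones, initially empty. In each round, pipe $e$ has length

$$\ell_e=\frac5\eta\max\{|\nabla(f_P)_e|:\ P\text{ is open and contains both ends of }e\},$$

where an empty maximum is $0$. Thus $\ell_e\le5/\eta$. If $A$ is disconnected, connect it by auxiliary edges of length $5/\eta$, preserving planarity. Distances refer to these lengths.

Every ball of radius $2$ lies in a zone that is not open. Indeed, suppose the ball lies in an open zone $P$. Shortest paths from its centre stay in the ball, so $f_P$ varies by at most $4\eta/5$ on it. The ball therefore lies in a child of $P$. Descending from the root proves the claim.

**One round.** Put $\Delta=\lceil36/(\eta\beta)\rceil$ and fix a node $o$. Divide the nodes into *bands* according to their distance from $o$, using half-open intervals of length $\Delta$ with a fresh uniform offset.

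In a connected planar graph with $m$ nodes, every rooted spanning tree has two root paths whose removal leaves components of at most $2m/3$ nodes (Lipton & Tarjan, 1979). Apply this to a shortest-path tree from $o$. Let $S$ be the set of nodes of the two paths that lie in the most populous band. Choose at most $2\Delta$ *stations* in $S$ so that each node of $S$ is at distance less than $1$ from a station.

For each station, select a zone that is not open and contains the ball of radius $2$ around the station. If this zone is a singleton, put the station in $Y$. Otherwise *mark* the zone. This has the following consequence:

$$\text{for each }b\in S\setminus Y,\text{ the ball of radius }1\text{ around }b\text{ lies in a marked zone}.\tag{3}$$

Partition $V_A$ into the other bands, the components of the most populous band after deleting $S$, and the single nodes of $S$. Each piece has at most $2m/3$ nodes. We can therefore group the pieces into two classes $U_0,U_1$ of at most $2m/3$ nodes each. For $x\notin Y$, set

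$$\theta(x)=\min\{1,\operatorname{dist}_{A-Y}(x,U_0\setminus Y)\}.$$

A pipe with one portal end takes the value at its other end. A pipe with two portal ends takes the value $0$. Then $|\nabla\theta_e|\le\ell_e$. Assign each pipe with $\nabla\theta_e\ne0$ to an open zone attaining the maximum in $\ell_e$, and let the pipes assigned to one zone form a bundle.

This defines the split of the round. At the end of the round, open all marked zones. After the last round, select one of the $M$ splits uniformly at random.

**The collar.** Call $x\in U_1\setminus Y$ *exposed* if $\theta(x)<1$. Call a pipe *crossing* if it joins $U_0\setminus Y$ to $U_1\setminus Y$. Every collar pipe is crossing or has an exposed end. Every crossing pipe joins different bands or has an end in $S\setminus Y$.

An exposed node $x$ is at distance less than $1$ from both ends of some crossing pipe. By (3), either $x$ lies in a marked zone, or its distance from $o$ is within $1$ of a band boundary. Each zone is marked in at most one round, so $x$ lies in a marked zone in at most $Z$ rounds. Hence

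$$\Pr[x\text{ is exposed}]\le\frac2\Delta+\frac ZM\le\frac\beta2,\qquad\Pr[e\text{ is in the collar}]\le\frac4\Delta+\frac5{\eta\Delta}+\frac{2Z}M\le\frac\beta2 .$$

There are at most $3m$ pipes. The expected number of nodes that are exposed or are ends of collar pipes is therefore at most $3.5\beta m$. With probability at least $1/2$, this number is at most $m/10$. Repeat the rounds and the selection until this happens. Probabilities at most double, which proves (ii).

Apart from these nodes and the portals, all nodes of $A_i$ lie in $U_i$. There are at most $2\Delta$ portals and $2\Delta M$ bundles. Choose $L$ so that $t\ge2\Delta M$. Then $|Y|\le m/10$, and (i) follows.

**The bundles.** Fix $u$. Let $z_P$ be the number supplied by Lemma 1 for the zone $P$, and put

$$\mu_e=(5/\eta)^p\sum_{P\ni x_e,y_e}k_e|\nabla(f_P)_e|^p|u(x_e)-z_P|^p .$$

This sum runs over all zones, so $\mu_e$ does not depend on the rounds. Each pipe lies in at most $Z$ zones, and therefore $\sum_e\mu_e\le\tilde O(1)\|\nabla u\|^p$. Using $z_P$ for the bundle of $P$ gives $\Phi_A(u)\le\sum_{e\in\text{collar}}\mu_e$. This proves (iii), and together with (ii) it proves (iv). □

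## 4. The approximation scheme: combining soft separators and dynamic programming

Rescale so that $H=Q=1$ and all permitted heads lie in $[0,1]$. Then $1/\kappa\le k_e\le\kappa$.

### 4.1. The decomposition

We build a binary tree of parts with root $E$.

- A part with more than $t$ nodes is split by Theorem 3.1, and its sides are its children.
- In a smaller part every node is a portal. Its pipes are divided into halves, with $\theta=0$ on one half and $\theta=1$ on the other.
- A single pipe is a leaf, and both its ends are portals.

The depth is at most some $T=O(\log n)$. If $\beta\le1/(4T)$, Lemma 2 shows that with probability at least $9/10$ every pipe lies in at most $N=O(\log^2n)$ parts. The bounds $L$, $T$ and $N$ do not depend on $\beta$. For a large constant $C_0$, we set

$$\gamma=\Big(\frac{\varepsilon}{\rho\log n}\Big)^{C_0},\qquad\beta=\frac{\gamma}{240LT\rho^\alpha},\qquad\zeta=\frac{\gamma}{4n^2N\kappa}.$$

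A pipe is *shared* if it occurs in more than one leaf, and *private* otherwise.

### 4.2. The approximate model

Each leaf $\lambda$, holding a pipe $e$, has its own heads $h_\lambda(x_e),h_\lambda(y_e)$ within the permitted intervals and its own flow $q_\lambda\in[-1,1]$. If $e$ is private, the leaf also selects an option, with $|q_\lambda|\le\overline q_e$. Shared pipes receive their cheapest option. Each bundle $B$ has a reference head $z_B\in[0,1]$.

For a part $A$ that is not a leaf, define

$$\begin{aligned}h_A(x)&=\theta(e,x)\,h_{A_1}(x)+(1-\theta(e,x))\,h_{A_0}(x),\\ q_A(e)&=\theta(e,y_e)\,q_{A_1}(e)+(1-\theta(e,y_e))\,q_{A_0}(e).\end{aligned}\tag{4}$$

In the first line, $e$ is any fixed pipe of $A$ at $x$. Terms with coefficient zero are omitted. Both quantities are convex combinations of leaf values with known coefficients. We write $\operatorname{av}_{A,x}|h-z|^p$ for the combination of the numbers $|h_\lambda(x)-z|^p$ with the coefficients of $h_A(x)$.

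Define node weights by $w_E(x)=1$ and

$$w_{A_1}(x)=\theta(x)w_A(x),\qquad w_{A_0}(x)=(1-\theta(x))w_A(x)$$

when $x$ is not a portal of $A$. When it is a portal, both weights are $0$. Two facts follow by induction down the tree. If $w_A(x)>0$, then $A$ contains every pipe of $G$ at $x$. The weights $w_A(x)$ of the parts that have $x$ as a portal sum to $1$.

For a pipe $e$ in a bundle of $A$, put

$$b_{A,e}=w_A(x_e)\,\nabla\theta_e\,\big(q_{A_1}(e)-q_{A_0}(e)\big).$$

The model minimizes the cost of the design subject to the following constraints:

$$\text{the leaves below }A\text{ that contain }x\text{ give it the same head},\qquad x\text{ a portal of }A,\tag{5}$$

$$|\operatorname{div}q_A(x)+d_x|\le\zeta,\qquad x\text{ a junction and a portal of }A,\ w_A(x)>0,\tag{6}$$

$$\Big|\sum_{e\in B}b_{A,e}\Big|\le\zeta,\qquad B\text{ a bundle of }A,\tag{7}$$

$$|\nabla h_\lambda-\psi(q_\lambda/K_e)|\le\zeta,\qquad\lambda\text{ the leaf of a private pipe }e,\tag{8}$$

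$$\sum_{\lambda\text{ private}}k_e^{-\alpha}|q_\lambda|^{p'}\le2\rho^\alpha,\tag{9}$$

$$\sum_{\lambda\text{ shared}}\big(k_e|\nabla h_\lambda|^p+k_e^{-\alpha}|q_\lambda|^{p'}\big)+\sum_{A,B}\sum_{e\in B}\sum_{i=0}^1k_e|\nabla\theta_e|^p\operatorname{av}_{A_i,x_e}|h-z_B|^p\le\gamma.\tag{10}$$

In sums over leaves, $e$ is the pipe of $\lambda$. Constraints (5) and (6) join the sides at the portals. Constraint (7) matches one aggregate flow per bundle. Constraint (8) is the loss law, and (9) bounds the dissipated power. Constraint (10) requires that shared pipes carry little power and that both sides stay near the reference heads.

**Algorithm 1** Planar water network design

1. Sample the tree of parts. Report failure as soon as some pipe lies in more than $N$ parts.
2. Solve the model (5)–(10) on a grid, as in Proposition 4.2. Report failure if no solution is found.
3. Return the selected options on private pipes and the cheapest options on shared pipes.

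### 4.3. Analytical results

Call a solution *strict* if it satisfies (5), satisfies (6)–(8) with right-hand side $0$, and satisfies (9) and (10) with their right-hand sides halved. The first proposition shows that the model is likely to contain the optimum.

**Proposition 4.1.** *Suppose an optimal design fills no reservoir. With probability at least $9/10$, the model has a strict solution of cost at most $\mathrm{OPT}$.*

*Proof.* Let $(h^*,q^*)$ be the state of this design. The flow is acyclic and the total supply is $1$, so $|q_e^*|\le1$. Moreover,

$$\sum_eK_e|\nabla h_e^*|^p=\sum_eK_e^{-\alpha}|q_e^*|^{p'}=\sum_xh^*(x)\operatorname{div}q^*(x)\le1 .$$

Thus $\|\nabla h^*\|^p\le1$ and $\|q^*\|_*^{p'}\le\rho^\alpha$.

Give every leaf the values of $h^*$ and $q^*$, and every private pipe its optimal option. Let the $z_B$ attain the minima in $\Phi_A(h^*)$. The cost is at most $\mathrm{OPT}$. Every $h_A$ and $q_A$ is a restriction of $h^*$ and $q^*$, so (5)–(9) hold in the strict form.

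Let $X_e$ be the number of leaves holding $e$. Theorem 3.1(ii) gives $\mathbb EX_e\le(1+\beta)^T\le1+2\beta T$. Hence

$$\mathbb E[X_e\mathbf 1_{X_e\ge2}]\le2\,\mathbb E[X_e-1]\le4\beta T.$$

The first sum in (10) therefore has expectation at most $8\beta T\rho^\alpha$. The second sum equals $2\sum_A\Phi_A(h^*)$. At each depth a pipe lies in at most two parts on average, so Theorem 3.1(iv) bounds its expectation by $4\beta LT$. The total expectation is at most $\gamma/20$, and Markov's inequality completes the proof. □

From here on, assume that every pipe lies in at most $N$ parts. The second proposition bounds the work needed to solve the model.

**Proposition 4.2.** *In time $(n\kappa\rho/\varepsilon)^{O(tT)}$, times a polynomial in the input size, one can either find a solution of the model that costs no more than any strict solution, or conclude that there is no strict solution.*

*Proof.* Each of (6), (7), (9) and (10) bounds a sum over the leaves below one part. We assign the constraint to that part, which is the root for (9) and (10). Each part then has $O(t)$ constraints.

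The term of a leaf depends only on its own variables and on the reference heads of its ancestors. Its size and its Lipschitz constant are polynomial in $n\kappa\rho/\varepsilon$, and the same holds for (8). There are at most $3nN$ leaves.

Let $\xi=(n\kappa\rho/\varepsilon)^{-C_1}$ for a large constant $C_1$. Restrict heads at $x$ to $\underline h_x+\xi\mathbb Z$, and restrict flows and reference heads to $\xi\mathbb Z$. Round every leaf term to a multiple of $\xi$, and multiply the right-hand sides of (6)–(10) by $3/4$. Every solution of this discrete system solves the model. Every strict solution gives a discrete solution of the same cost, by rounding heads down and flows toward zero.

We solve the discrete system from the leaves upward. A table entry at a part $A$ specifies

- the portal heads and the reference heads of the proper ancestors of $A$;
- for each constraint assigned to a proper ancestor, the partial sum over the leaves below $A$.

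The entry stores the least cost of a compatible assignment below $A$ that satisfies all constraints belonging to $A$ and its descendants. At a leaf, we enumerate the variables and options. At any other part, we enumerate its portal heads, its reference heads and pairs of compatible entries of its children, and we check its own constraints. An entry consists of $O(tT)$ numbers, each with $(n\kappa\rho/\varepsilon)^{O(1)}$ possible values. This gives the stated time. □

A solution of the model need not be a hydraulic state, because the two sides may disagree throughout a collar. The third proposition shows that it nevertheless predicts the exact state of its design.

**Proposition 4.3.** *For every solution of the model, the state $(h,q)$ of its design satisfies* (a)–(c) *of Theorem 2.1.*

*Proof.* Let $\tilde h=h_E$ and $\tilde q=q_E$ be the values at the root. By convexity, $\tilde h$ satisfies all head bounds. By (9) and (10),

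$$\sum_{e\text{ shared}}k_e^{-\alpha}|\tilde q_e|^{p'}\le\gamma,\qquad\|\tilde q\|_*\le2\rho.\tag{11}$$

Put $\omega=4NL\gamma^{1/p'}$.

**Step 1: the loss law nearly holds.** Let $r_e=\nabla\tilde h_e-\psi(\tilde q_e/K_e)$. By (5), the first line of (4) holds for every pipe $e$ of $A$ at $x$. A pipe outside the collar therefore inherits its heads and its flow from its only side. In particular, $|r_e|\le\zeta$ on private pipes.

For a collar pipe,

$$\nabla(h_A)_e=\theta(e,y_e)\nabla(h_{A_1})_e+(1-\theta(e,y_e))\nabla(h_{A_0})_e+\nabla\theta_e\,\big(h_{A_1}(x_e)-h_{A_0}(x_e)\big).$$

Iterating this identity gives

$$|\nabla\tilde h_e|\le\sum_{\lambda\text{ holding }e}|\nabla h_\lambda|+\sum_{A,B:\ e\in B}\ \sum_{i=0}^1|\nabla\theta_e|\,|h_{A_i}(x_e)-z_B| .$$

There are at most $2N$ terms. Jensen's inequality and (10) yield $\sum_{e\text{ shared}}k_e|\nabla\tilde h_e|^p\le2N\gamma$. Also, $k_e|\psi(\tilde q_e/K_e)|^p\le k_e^{-\alpha}|\tilde q_e|^{p'}$. Using (11), we obtain

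$$\|r\|\le(2N\gamma)^{1/p}+\gamma^{1/p}+3n\kappa\zeta\le\omega.\tag{12}$$

**Step 2: conservation nearly holds.** If $x$ is not a portal of $A$, then (4) gives

$$\operatorname{div}q_A(x)=\theta(x)\operatorname{div}q_{A_1}(x)+(1-\theta(x))\operatorname{div}q_{A_0}(x)-\sum_{e\in A:\ x_e=x}\nabla\theta_e\big(q_{A_1}(e)-q_{A_0}(e)\big).$$

Apply this from the root downward, stopping whenever $x$ becomes a portal. The result is

$$\operatorname{div}\tilde q(x)=\sum_{A:\ x\text{ a portal of }A}w_A(x)\operatorname{div}q_A(x)-\sum_{A,B}\ \sum_{e\in B:\ x_e=x}b_{A,e}.$$

At a junction, the first sum is within $\zeta$ of $-d_x$ by (6).

Let $v$ be any function that vanishes at the reservoirs, and let $v_B$ attain the minimum for the bundle $B$ in $\Phi_A(v)$. Then $|v_B|\le\|v\|_\infty\le n\kappa\|\nabla v\|$. Multiply the last identity by $v(x)$ and sum over $x$. There are at most $3nN$ bundles, so (7) gives

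$$|\langle\tilde q-q,\nabla v\rangle|\le4nN\zeta\|v\|_\infty+\sum_{A,B}\sum_{e\in B}|b_{A,e}|\,|v(x_e)-v_B| .$$

The first term is at most $\gamma\|\nabla v\|$. By Hölder's inequality, the second is at most

$$\Big(\sum_{A,B}\sum_{e\in B}k_e^{-\alpha}|q_{A_1}(e)-q_{A_0}(e)|^{p'}\Big)^{1/p'}\Big(\sum_A\Phi_A(v)\Big)^{1/p}\le2(N\gamma)^{1/p'}(LN)^{1/p}\|\nabla v\| .$$

Here we used (10), which applies because pipes in bundles are shared, and Theorem 3.1(iii). Consequently,

$$|\langle\tilde q-q,\nabla v\rangle|\le\omega\|\nabla v\|.\tag{13}$$

**Step 3: the exact state is close.** Take $v=\tilde h-h$. Put $X=\|\tilde q-q\|_*$ and $s_e=\psi(\tilde q_e/K_e)-\psi(q_e/K_e)$, so that $\nabla v=r+s$. For real $a,b$,

$$(\psi(a)-\psi(b))(a-b)\ge2^{1-\alpha}|a-b|^{\alpha+1},\qquad|\psi(a)-\psi(b)|\le\alpha(|a|+|a-b|)^{\alpha-1}|a-b| .$$

The second inequality, Hölder's inequality and (11) give $\|s\|\le\alpha(2\rho+X)^{\alpha-1}X$. The first inequality, with (12) and (13), gives

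$$(2\rho)^{-\alpha}X^{\alpha+1}\le\langle\tilde q-q,\nabla v-r\rangle\le\omega\,(\omega+\|s\|+X).$$

If $X\ge\omega$, it follows that $X^\alpha\le3\alpha(2\rho)^\alpha(2\rho+X)^{\alpha-1}\omega$. For large $C_0$, this excludes $X\ge1$. In all cases, therefore,

$$X=O(\rho^2\omega^{1/\alpha}),\qquad\|\nabla v\|\le\omega+\|s\|=O(\rho^{\alpha+1}\omega^{1/\alpha}).$$

For large $C_0$, both quantities are at most $\varepsilon/(3\rho)$, and so is $\gamma^{1/p'}$.

**Step 4: the guarantees.** We have $\operatorname{viol}(x)\le|v(x)|$. Since $\|q\|_*\le3\rho$,

$$\sum_xd_x|v(x)|=-\langle q,\nabla|v|\rangle\le\|q\|_*\|\nabla v\|\le\varepsilon,$$

which is (a). The definition of $F_x$ gives $F_x|v(x)|^p\le\|\nabla v\|^p$, which proves (b). Finally, $\tilde q$ obeys the flow limits on private pipes. By (11), the vector of excess flows has $\|\cdot\|_*$-norm at most $X+\gamma^{1/p'}\le\varepsilon$. This proves (c). □

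*Proof of Theorem 2.1.* Proposition 4.3 applies to every design that Algorithm 1 returns. Proposition 4.2 gives the running time, because $tT=(\rho\log n/\varepsilon)^{O(1)}$. Suppose some optimal design fills no reservoir. With probability at least $4/5$, Step 1 of the algorithm succeeds and the conclusion of Proposition 4.1 holds. The returned design then costs at most $\mathrm{OPT}$. □

## 5. Limits of the approximation

Theorem 2.1 assumes planarity, and statement (a) bounds a mean. The next result shows that the theorem cannot hold without planarity, or with a maximum in place of the mean, unless NP has randomized quasi-polynomial algorithms.

**Proposition 5.1.** *There is $\varepsilon_0>0$ such that the following tasks are NP-hard on feasible instances. This holds even with $\rho=2$, $\kappa=O(n)$, equal reservoir heads, zero costs and no flow limits.*

(i) *In a planar network with any number of reservoirs, find a design with $\operatorname{viol}(x)\le\varepsilon_0H$ at every junction.*

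(ii) *In a general network with one reservoir, find a design with $\sum_xd_x\operatorname{viol}(x)\le\varepsilon_0HQ$.*

*Proof.* We reduce from three-dimensional matching in which every element lies in between $1$ and $b_0$ triples, for a constant $b_0$. Deciding whether a perfect matching exists is NP-hard when the incidence graph is planar (Dyer & Frieze, 1986). Without planarity, there is $\delta>0$ for which it is NP-hard to distinguish instances with a perfect matching from those where every matching misses a $\delta$ fraction of the elements (Petrank, 1994).

Let $\mu,\nu>0$ be small rational constants. Each triple becomes a junction with demand $1$ and permitted heads $[0,2]$. It is joined to its own reservoir of head $2$ by a pipe of conductance $1$ or $2$. We call the triple *selected* in the second case. Each element becomes a junction with demand $\mu\nu$, joined to its triples by pipes of fixed conductance $\mu$. If necessary, connect components by pipes between reservoirs, which carry no flow.

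Write $u=2-h\ge0$. At an element $y$,

$$\sum_{i\ni y}\psi^{-1}(u(y)-u(i))=\nu,\tag{14}$$

so $u(y)\le\max_iu(i)+\nu^\alpha$. A triple with the largest $u(i)$ thus sends at most $\mu\nu$ to each of its elements. Hence $u\le(1+3\mu\nu)^\alpha+\nu^\alpha\le2$ everywhere, and pipes of conductance $\mu$ carry flows of at most $2\mu$. It follows that $u(i)=2^{-\alpha}+O(\mu)$ for selected triples and $u(i)=1+O(\mu)$ for the others.

Suppose $y$ lies in $b$ triples, of which $j$ are selected. By (14), as $\mu,\nu\to0$ the value $u(y)$ tends to the root $u_{b,j}$ of

$$j\,\psi^{-1}(u-2^{-\alpha})+(b-j)\,\psi^{-1}(u-1)=0 .$$

The convergence is uniform over all instances and designs. The roots lie in $[2^{-\alpha},1]$ and decrease strictly with $j$. We can therefore fix $\mu$, $\nu$, a constant $\xi>0$ and a small rational interval of permitted heads around each $2-u_{b,1}$ with the following effect. An element has violation $0$ if $j=1$, and violation at least $\xi$ otherwise. Take $H=2$.

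A perfect matching now gives a feasible design. Conversely, a design with all violations below $\xi$ gives a perfect matching. The construction preserves planarity, which proves (i).

For (ii), merge the reservoirs. Call an element *bad* if $j\ne1$. The total demand is at most a constant times the number of elements. A design as in (ii) therefore makes only an $O(\varepsilon_0)$ fraction of the elements bad. Discard every selected triple that contains a bad element. The remaining triples form a matching that misses an $O(\varepsilon_0)$ fraction of the elements, and this is less than $\delta$ for small $\varepsilon_0$. □

## 6. Conclusions

For planar networks with a fixed catalogue and polynomially bounded data, the optimal design cost can be attained in quasi-polynomial time, up to any fixed mean pressure tolerance, provided that some optimal design fills no reservoir. The guarantee concerns the exact nonlinear hydraulics and needs no valves or pumps. The exponent in the running time is large, so this is a complexity result and not yet a practical method.

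Three questions remain open. The first is whether the running time can be made polynomial. The second is whether a uniform tolerance at every junction can be achieved in planar networks with one reservoir, without the dependence on $\Lambda$ in Corollary 2.2. The third is whether the bound $\rho$ can be removed, which would allow the option of omitting a pipe.

## Appendix A. Proof of Lemma 1

For edge lengths $\sigma\ge0$, let $\operatorname{dist}$ be the shortest-path distance and put $\delta=\min\{1,\operatorname{dist}\}$. Averages are uniform over nodes or over ordered pairs of nodes. With $a=1/32$, consider

$$\min\ \sum_ek_e\sigma_e^p\qquad\text{s.t.}\qquad\operatorname{avg}_{x,y}\delta(x,y)\ge a,\quad\sigma\ge0.\tag{A.1}$$

This program is convex, and $\sigma\equiv1$ is strictly feasible.

If $\sigma=0$ is feasible, every component of the graph has at most $(1-a/2)m$ nodes. Group the components into two classes of at least $am/2$ nodes, and let $f$ be the indicator of one class. Otherwise, let $\sigma$ be optimal, so that the constraint is tight.

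**Optimality conditions.** Each $\delta(x,y)$ is the minimum of $1$ and the lengths of the paths from $x$ to $y$. The Karush-Kuhn-Tucker conditions therefore give $\pi\ge0$ and weights $\pi_\Gamma\ge0$ on the paths $\Gamma$ of length at most $1$, with two properties.

- The paths from $x$ to $y$ have total weight at most $\pi$, with equality if $\operatorname{dist}(x,y)<1$.
- For every edge, $\sum_{\Gamma\ni e}\pi_\Gamma=k_e\sigma_e^{p-1}$.

Let $\operatorname{osc}_\Gamma u$ be the difference between the largest and smallest values of $u$ on $\Gamma$. If $\pi_\Gamma>0$, Hölder's inequality gives $(\operatorname{osc}_\Gamma u)^p\le\sum_{e\in\Gamma}|\nabla u_e|^p\sigma_e^{1-p}$. Hence

$$\sum_\Gamma\pi_\Gamma(\operatorname{osc}_\Gamma u)^p\le\|\nabla u\|^p.\tag{A.2}$$

**An inequality near a centre.** Choose a node $o$ with $\operatorname{avg}_y\delta(o,y)\le a$, and let $W_s$ be the ball of radius $s$ around $o$. Then $|W_{1/8}|\ge m/2$. Every pair in $W_{3/4}\times W_{1/8}$ is at distance less than $1$. By (A.2), some $y\in W_{1/8}$ gives a value $z=u(y)$ with

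$$\pi m\sum_{x\in W_{3/4}}|u(x)-z|^p\le2\|\nabla u\|^p .$$

Let $E'$ be the set of edges with an end in $W_{1/4}$. A path of length at most $1$ that uses an edge of $E'$ has an endpoint $x_\Gamma\in W_{3/4}$. The paths with a given endpoint have total weight at most $2\pi m$. Therefore

$$\sum_{e\in E'}k_e\sigma_e^p|u(x_e)-z|^p\le\sum_{\Gamma\text{ meeting }E'}\pi_\Gamma\big(\operatorname{osc}_\Gamma u+|u(x_\Gamma)-z|\big)^p\le10\|\nabla u\|^p.\tag{A.3}$$

**Construction of $f$.** Put $r(x)=(1/4-\operatorname{dist}(o,x))_+$ and

$$\tilde\delta(x,y)=\min\{\operatorname{dist}(x,y),\ r(x)+r(y)\}.$$

This is a pseudometric bounded by $1/2$, and it vanishes on edges outside $E'$. For $y\in W_{1/8}$ we have $\tilde\delta(x,y)\ge\delta(x,y)/8$. The triangle inequality gives $\operatorname{avg}_x\delta(x,y)\ge a/2$ for every $y$. Thus $\operatorname{avg}\tilde\delta\ge a/32$.

We use the following form of the embedding theorem of Bourgain (1985), made algorithmic by Linial et al. (1995). For a pseudometric on at most $n$ points, one can find in expected polynomial time a real $1$-Lipschitz function $g$ such that $\operatorname{avg}|g(x)-g(y)|$ is $\Omega(1/\log n)$ times the average distance. Apply this to $\tilde\delta$, and write $\mu=\operatorname{avg}|g(x)-g(y)|=\Omega(1/\log n)$.

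Let $g_-$ and $g_+$ be the $\lceil\mu m/4\rceil$-th smallest and largest values of $g$. Pairs with a value outside $[g_-,g_+]$ form a fraction at most $\mu$ of all pairs, so they contribute at most $\mu/2$ to the average. Hence $g_+-g_-\ge\mu/2$.

Let $f$ be $(g-g_-)/(g_+-g_-)$, truncated to $[0,1]$. It takes each of the values $0$ and $1$ at least $\mu m/4$ times. Moreover, $|\nabla f_e|\le2\sigma_e/\mu$ on $E'$, and $\nabla f_e=0$ elsewhere. Since $p\le2$, inequality (A.3) gives the required bound.

An exact solution of (A.1) is not needed for the computation. The objective is strongly convex on $[0,1]^E$, which contains the optimum. The ellipsoid method therefore finds $\sigma'\ge0$ with $\sigma_e-10^{-3}/n\le\sigma_e'\le\sigma_e$ in polynomial time. Define $o$, $E'$ and $\tilde\delta$ from $\sigma'$. Distances change by at most $10^{-3}$, and the argument above holds with slightly adjusted radii and constants. □

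## Appendix B. Proof of Lemma 2

Put $\beta=1/(4D)$ and fix an element. Define $s_0=3/2$ and $s_{i+1}=(1-\beta)s_i+\beta s_i^2$.

Consider a set that contains the element and has at most $i$ levels below it. Let $X$ be the number of leaves below this set that contain the element. Induction on $i$, using the independence of the two subtrees, gives $\mathbb E(3/2)^X\le s_i$.

Since $s_{i+1}-1=(s_i-1)(1+\beta s_i)$, a second induction gives $s_i-1\le\frac12(1+2\beta)^i<1$ for $i\le D$. At the root, therefore, $\Pr[X\ge\log_{3/2}(60n)]\le1/(30n)$. A union bound over the elements completes the proof, because an element that lies in $X$ leaves lies in at most $(D+1)X$ sets. □
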